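\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\T}{\mathsf{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\rr}{\mathbf{r}}

\begin{document}
\title{The Price of Cautious Monotonicity:\\ Oracle Lower Bounds for Conditional Simulation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Price of Cautious Monotonicity}
\institute{}
\maketitle

\begin{abstract}
A probabilistic simulation model can respond to every intervention by sampling from the corresponding conditional distribution. Rejection sampling does so while validating cautious monotonicity, but takes $2^k$ samples on an antecedent of probability $2^{-k}$. If the principle is given up, $n+1$ calls to an exact inference oracle suffice for $n$ variables. We prove that in this oracle model no program that keeps the principle can improve the worst-case exponent of rejection sampling. For every $\varepsilon>0$ and large $k$ there is a distribution on $O(k)$ binary variables for which every cautiously monotone conditional simulator, even one with a large constant error, has code length times expected number of oracle calls at least $2^{(1-\varepsilon)k}$ on some antecedent of probability at least $2^{-k}$. If the sampling error is at most $1/2$ and each instance of the principle may fail with probability $1/n$, the worst-case product is still $2^{\Omega(n^{1/4})}$. Neither bound uses a complexity assumption.
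\end{abstract}

\section{Introduction}

A program can serve as a causal model: to evaluate a subjunctive conditional, hold some variables fixed and run it \cite{AC17,II18}. Ibeling \cite{Ibeling18} extended this semantics to probabilistic programs, where runs under different interventions share one random tape. The resulting logic is weak. In particular it lacks \emph{cautious monotonicity},
\begin{equation}\label{cm}
[\alpha](\beta\land\gamma)\rightarrow[\alpha\land\beta]\gamma ,
\end{equation}
which is valid both for similarity orderings \cite{Lewis73,KLM} and for uniquely solvable structural equations \cite{Halpern2000,Pearl2009}. For a program, the principle says that imposing something that was going to happen anyway leaves the output unchanged. In its conclusion, \cite{Ibeling18} asks which simulation models validate (\ref{cm}). It links this question to a second one, namely when probabilities of conditionals agree with conditional probabilities. That agreement is known as Stalnaker's thesis \cite{Stalnaker70}, and it is what one requires of a program used for \emph{conditional simulation} \cite{FRT}.

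For any strictly positive distribution $\mu$ on finitely many variables, the two properties can be had together. Draw independent samples from $\mu$ and return the first one satisfying the antecedent. This is van Fraassen's model of the thesis \cite{vF76}, and it is the rejection sampler underlying \cite{FRT}. Its counterfactuals are those of the Gumbel-max construction \cite{MTM,OS19}. But it takes $1/\mu(\alpha)$ samples on average under the antecedent $\alpha$, and the purpose of an inference algorithm is to avoid that cost. Can fast inference be used to build a fast conditional simulator that still obeys the logic?

We show that in general it cannot. To separate the question from the difficulty of inference itself, we give the program an oracle for the exact probability of every conjunction of literals. Conditional sampling on $n$ variables then takes $n+1$ calls. Nevertheless, for some distributions, every cautiously monotone simulator of subexponential length needs nearly $2^k$ calls on antecedents of probability at least $2^{-k}$, where $k$ is proportional to $n$ (Theorem \ref{main}). The simulator may be written for the particular distribution, may compute for as long as it likes, and may have sampling error close to $1$. In the worst case, then, exact inference does not improve the exponent of rejection sampling at all. We also prove a bound of $2^{\Omega(n^{1/4})}$ on length times calls when the sampling error is at most $1/2$ and each instance of (\ref{cm}) may fail with probability $cn^{-3/4}$, for a small constant $c$ (Theorem \ref{robust}).

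Earlier work on this semantics shows that suitably restricted programs are equivalent to computable structural models \cite{II19,II20} and determines the complexity of satisfiability \cite{II18,Ibeling18,MII}. It does not address the cost of running a model that validates a given principle. The triviality results for Stalnaker's thesis \cite{Lewis76} do not apply here, since we have one distribution and no nested conditionals. The closest algorithmic subject is correlated sampling \cite{Broder,Holenstein}, whose efficiency for distributions given by circuits has been related to cryptographic assumptions \cite{Bun}. To our knowledge, no superpolynomial lower bound was known for sampling the conditionals of one distribution consistently when all their probabilities are available.

\section{Simulation Models and Conditional Simulation}

\subsection{Simulation Models with an Inference Oracle}

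Fix binary variables $X_j$, $j\in I$, where $|I|=n$. An \emph{outcome} is an assignment to them. We identify it with the set $v\subseteq I$ of variables that have value $1$. An \emph{antecedent} is a consistent conjunction of literals. It is \emph{negative} if it has the form
\[
\alpha_B=\bigwedge_{j\in B}\lnot X_j,\qquad B\subseteq I .
\]
Thus $v$ satisfies $\alpha_B$ exactly when $v\cap B=\emptyset$. Throughout, $\mu$ is a distribution on outcomes with strictly positive rational probabilities.

Following \cite{Ibeling18}, a simulation model $\T$ is a Turing machine with a tape $\rr$ of fair random bits. Here $n$ of its memory squares hold the variables. Intervening with $\alpha$ sets the squares named in $\alpha$ and blocks all writes to them. The remaining memory is never intervened on. We add one instruction: the machine may write down any antecedent $\gamma$ and receive the number $\mu(\gamma)$. We write $|\T|\ge1$ for the length of its code in bits.

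Let $F(\alpha)$ be the outcome with which $\T$ halts under $\alpha$. It is a random variable, and all the $F(\alpha)$ are functions of the same tape $\rr$. The formula $\langle\alpha\rangle\beta$ holds on $\rr$ if the run halts and $F(\alpha)$ satisfies $\beta$, and $[\alpha]\beta$ means $\lnot\langle\alpha\rangle\lnot\beta$. The probability of a formula is denoted $\mathbb{P}_\T$. We abbreviate $F(\alpha_B)$ to $F(B)$.

A machine can discover the intervention it is running under by trying to toggle each variable \cite{II18}. We may therefore think of $\alpha$ as its input.

\subsection{Conditioning and Cautious Monotonicity}

\begin{definition}
Let $\mathcal{A}$ be a set of antecedents. A model $\T$ is a \emph{conditional simulator} for $\mu$ on $\mathcal{A}$, with \emph{error} $\xi$ and \emph{cost} $Q\ge1$, if under every $\alpha\in\mathcal{A}$ it halts almost surely, makes at most $Q$ oracle calls in expectation, and satisfies
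\[
\bigl|\mathbb{P}_\T(\langle\alpha\rangle\beta)-\mu(\beta\mid\alpha)\bigr|\le\xi
\]
for every propositional formula $\beta$ in the $n$ variables. It is \emph{cautiously monotone} on $\mathcal{A}$ if every instance of (\ref{cm}) in these variables, with $\alpha$ and $\alpha\land\beta$ in $\mathcal{A}$, has probability $1$.
\end{definition}

The principle can be restated in terms of outcomes.

\begin{lemma}\label{outcomes}
Suppose $\T$ halts almost surely under $\alpha$ and $\alpha\land\beta$. Let $D$ be the event that $F(\alpha)$ satisfies $\beta$ and $F(\alpha\land\beta)\ne F(\alpha)$. Every instance of (\ref{cm}) with these $\alpha,\beta$ fails with probability at most $\Pr(D)$, and some instance fails with probability at least $\Pr(D)/4$.
\end{lemma}
\begin{proof}
When both runs halt, an instance fails exactly if $F(\alpha)$ satisfies $\beta\land\gamma$ and $F(\alpha\land\beta)$ does not satisfy $\gamma$. This implies $D$. Conversely, let $\gamma$ describe a uniformly random set of outcomes. On each tape in $D$ the instance then fails with probability $1/4$. \qed
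\end{proof}

\subsection{Upper Bounds}

The following two simulators are standard.

\begin{proposition}\label{upper}
There are models of length $O(\log n)$ that, for every $\mu$, are conditional simulators on all antecedents with error $0$, such that
\begin{enumerate}
\item the first makes at most $n+1$ calls;
\item the second is cautiously monotone and makes at most $n/\mu(\alpha)$ calls in expectation under $\alpha$.
\end{enumerate}
\end{proposition}
\begin{proof}
For (1), ask for $\mu(\alpha)$ and then sample the free variables one at a time, each conditionally on $\alpha$ and on the values already chosen.

For (2), use the same method with the empty antecedent to generate independent samples $v_1,v_2,\dots$ from $\mu$ in scratch memory, at $n$ calls each. This sequence does not depend on $\alpha$. Return its first member satisfying $\alpha$. If that member satisfies $\beta$, it is also the first one satisfying $\alpha\land\beta$. \qed
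\end{proof}

The first simulator loses (\ref{cm}) because fixing a late variable, even at its actual value, changes the bias used for an early one. It is not obvious that this is hard to repair. Indeed, a procedure that remembers its earlier answers can imitate the second simulator cheaply. The argument adapts the lazy generation of Poisson and Gumbel processes in \cite{MTM}.

\begin{proposition}\label{memory}
A procedure with memory can answer adaptively chosen antecedents $\alpha_1,\alpha_2,\dots$ with the same joint distribution as the rejection sampler, making at most $j(n+1)$ calls in expectation for the $j$th answer.
\end{proposition}
\begin{proof}
Attach to $v_1,v_2,\dots$ the arrival times of a Poisson process of rate $1$. The pairs $(v,t)$ form a Poisson process with intensity $\mu$ times Lebesgue measure, and $F(\alpha)$ is its earliest point satisfying $\alpha$. Suppose the previous answers had times $t_1,\dots,t_{j-1}$. They are then the only points in the region $E=\bigcup_{i<j}\alpha_i\times[0,t_i]$, and outside $E$ the process is conditionally a fresh Poisson process.

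To answer $\alpha_j$, generate arrivals at rate $\mu(\alpha_j)$ with outcomes drawn from $\mu(\cdot\mid\alpha_j)$, until one falls outside $E$. Return the earliest among this arrival and the stored points satisfying $\alpha_j$. Times need only be generated to the precision that comparisons require. The expected number of discarded arrivals is at most the mass of $E$. Each answer adds to $E$ a mass bounded by an exponential variable of mean $1$, so the expected mass is at most $j-1$. \qed
\end{proof}

So any polynomial number of interventions can be coordinated with polynomially many calls. A simulation model, however, is a single program that must be coherent across all interventions without knowing which others are under consideration. We will show that this is exponentially harder.

\section{The Hard Distributions}

Our distribution is a mixture of many \emph{classes}. The outcomes of class $w$ use only a small set $A_w$ of variables. If we switch off random variables outside $A_w$, class $w$ dominates, and the simulator must return one of its outcomes $v$. Now switch off, at the same rate, variables of $A_w$ that $v$ does not use. The antecedent no longer singles out $w$, yet cautious monotonicity requires the same answer $v$. We give each class a secret that makes $v$ unpredictable, and arrange that an oracle call involves only a few secrets. The simulator is then forced to search through the classes.

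\subsection{Construction}

Let $I=[N]\times[a]$, so that there are $N$ \emph{groups} of $a$ variables and $n=aN$. Let $q$ be a prime and $C\subseteq\Fq^N$ a linear code. For each class $w\in[M]$ and group $i$, take an injection $\pi_{w,i}:\Fq\to[a]$. Put
\[
A_w=\{(i,\pi_{w,i}(z)):i\in[N],\,z\in\Fq\},\qquad
\phi_w(y)=\{(i,\pi_{w,i}(y_i)):i\in[N]\}
\]
for $y\in\Fq^N$. Thus $|A_w|=qN$, and $\phi_w(y)$ is a subset of $A_w$ with one variable in each group. Given a \emph{secret} $s_w\in\Fq^N$, let $V_w=\phi_w(s_w+C)$ and let $\mu_w$ be uniform on $V_w$. Write $o(w,w')$ for the number of groups in which $A_w$ and $A_{w'}$ meet.

\begin{lemma}\label{design}
Let $0<\tau\le1/2$ and let $q\ge2/\tau$ be prime. There are a rational $p\in(0,1/2]$ and an integer $a_0$ with the following property. Let $N$ be sufficiently large, put $\lambda=(1-p)^N$, and let $a\ge a_0$ and $2\le M\le\lambda^{-2}$. Then $C$ and the injections can be chosen so that:
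\begin{enumerate}
\item[(a)] for uniform $x\in\Fq^N$, the probability that $x+C$ contains a word with more than $\tau N$ zeros is at most $\lambda^4$;
\item[(b)] for each antecedent $\gamma$, there are at most $n$ classes $w$ for which $\mu_w(\gamma)$ depends on $s_w$;
\item[(c)] $o(w,w')\le\tau N$ whenever $w\ne w'$, and the average of $2^{o(w,w')}$ over these pairs is at most $2e^{q^2N/a}-1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $d=\lfloor\tau^2N/(4\ln q)\rfloor$. For a small enough constant $\delta>0$ and large $N$ we have $q^d>\sum_{j\le\delta N}\binom Nj q^j$. As in the Gilbert--Varshamov bound, we can then greedily choose $N$ columns in $\Fq^d$ such that every set of at most $\delta N$ of them is linearly independent. Let $C$ be the row space of the resulting matrix. Then $|C|\le e^{\tau^2N/4}$, and a uniform word of any coset of $C$ is uniform on any set of at most $\delta N$ coordinates. By Hoeffding's inequality, a uniform word of $\Fq^N$ has more than $\tau N$ zeros with probability at most $e^{-\tau^2N/2}$. So the probability in (a) is at most $e^{-\tau^2N/4}$.

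Take $a_0\ge\max(4q^2/\delta,\,2q^2/\tau)$ and choose the injections independently and uniformly. On outcomes with one variable in each group, an antecedent $\gamma$ acts by forbidding some choices in each group. There are at most $2^n$ such patterns. Fix one. Call a group \emph{dead} for $w$ if all its variables in $A_w$ are forbidden, and \emph{split} if some but not all are. If a group is dead, then $\mu_w(\gamma)=0$. If none is dead and at most $\delta N$ are split, then $\mu_w(\gamma)$ is the product of the permitted fractions, whatever the secret. In the remaining case call $w$ \emph{sensitive}.

Call a group \emph{narrow} if at least $\delta a/(2q)$ of its choices are forbidden. This number is at least $2q$, so a narrow group is dead with probability at least $(\delta/(4q))^q$. Any other group is split with probability at most $\delta/2$. If at least $\delta N/4$ groups are narrow, the probability that none is dead is at most $\exp(-(\delta/(4q))^q\delta N/4)$. Otherwise the expected number of split groups is at most $3\delta N/4$, and more than $\delta N$ are split with probability at most $e^{-\delta^2N/8}$. In either case $w$ is sensitive with probability at most $e^{-bN}$, for a constant $b>0$ independent of $a$.

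Now choose $p$ so small that $(1-p)^4\ge\max(e^{-b},e^{-\tau^2/4})$. This gives (a). The classes are independent, so (b) fails with probability at most $2^n(M\lambda^4)^n\le(2\lambda^2)^n$.

Two distinct classes meet in each group independently, with probability at most $q^2/a\le\tau/2$. The first part of (c) therefore fails with probability at most $M^2e^{-\tau^2N/2}\le\lambda^4$. Also $\E[2^{o(w,w')}-1]\le e^{q^2N/a}-1$, so the second part fails with probability at most $1/2$ by Markov's inequality. For large $N$ the three failure probabilities sum to less than $1$. \qed
\end{proof}

Fix such a code and injections. By (c), an outcome has the form $\phi_w(y)$ for at most one $w$. In particular the sets $V_w$ are disjoint. For a list of secrets $s=(s_w)_w$ and a rational $0<\eta\le\lambda$, define
\begin{equation}\label{mixture}
\mu^s=\frac{1-2\eta}{M}\sum_{w}\mu_w+\eta\,\nu_0+\eta\,\nu_1 ,
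\end{equation}
where $\nu_0$ is the point mass at $\emptyset$ and $\nu_1$ is uniform on all outcomes. Then $\mu^s$ is strictly positive, and every negative antecedent has probability at least $\eta$.

\subsection{Simulators That Read Few Secrets}

By Lemma \ref{design}(b), an oracle call to $\mu^s$ can be answered by reading at most $n$ secrets, and which ones are read depends only on the call. Fix a budget $\Lambda\ge1$ and put $Z=4n\Lambda$.

For a model with $|\T|\le\Lambda$, define its \emph{truncation} $G(B)$ as follows. Run $\T$ under $\alpha_B$ with oracle $\mu^s$, allowing at most $\Lambda/|\T|$ calls. If it halts with an outcome $\phi_w(y)$, read $s_w$, and return the outcome if it lies in $V_w$. In every other case, including non-termination, the value is $\bot$. We will use three properties of $G$.
\begin{itemize}
\item A run reads at most $n\Lambda/|\T|+1\le Z/(2|\T|)$ secrets.
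\item If $G(B)\in V_w$, then $G(B)\cap B=\emptyset$ and the run has read $s_w$.
\item Whether a run reads $s_w$ does not depend on the value of $s_w$.
\end{itemize}

The next lemma says that the variables used by an output in class $w$ cannot be predicted without $s_w$, however the model selects that output.

\begin{lemma}\label{spread}
Fix $\T$, its random tape, a set $B$, a class $w$, and all secrets except $s_w$. For $J\subseteq A_w$ let
\[
g(J)=\Pr\nolimits_{s_w}\bigl(G(B)\in V_w\text{ and }G(B)\cap J=\emptyset\bigr),
\]
with $s_w$ uniform. Suppose $J$ is random and $\Pr(J\cap U=\emptyset)=h(|U|)$ for all $U\subseteq A_w$, where $h:[0,qN]\to[0,1]$ is nonincreasing. Then
\[
\E\,g(J)^2\le h((2-\tau)N)+\lambda^4 .
\]
Moreover, $g=0$ if the run on $B$ does not read $s_w$.
\end{lemma}
\begin{proof}
Take two independent values $x,x'$ of the secret. Then $g(J)^2$ is the probability that the two outputs are $\phi_w(y)$ and $\phi_w(y')$, for some $y\in x+C$ and $y'\in x'+C$, and that $J$ misses both. Here $y-y'\in x-x'+C$. By Lemma \ref{design}(a), outside an event of probability at most $\lambda^4$, any such $y,y'$ agree in at most $\tau N$ places. The union of the outputs then has at least $(2-\tau)N$ elements. Averaging over $J$ gives the bound. The last statement follows from the second property of $G$. \qed
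\end{proof}

We want one distribution that is hard for all short programs, including programs that contain information about the secrets. For this we use the known device of repeating an experiment once for each bit of advice \cite{Imp11,CGLQ}. A \emph{test} of $\T$ is a randomized experiment that accesses the secrets only through at most two runs of $G$, and either fails or \emph{passes at} some class.

\begin{lemma}\label{fix}
Fix a test and $\sigma>0$. Suppose that for every $\T$ with $|\T|\le\Lambda$, every set $K$ of at most $Z$ classes, and all values of the secrets in $K$, the test passes at a class outside $K$ with probability at most $\sigma$ when the other secrets are independent and uniform.

Then there is a fixed $s$ such that, for every $\T$ with $|\T|\le\Lambda$, there is a set $K$ of at most $Z$ classes outside which the test passes with probability at most $8\sigma$.
\end{lemma}
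\begin{proof}
Let $L=|\T|$. Draw $s$ uniformly and repeat the test $L$ times with fresh randomness. Let $K_i$ be the set of classes whose secrets were read before repetition $i$. Then $|K_i|\le Z$, and given the history the unread secrets are independent and uniform. So the probability that every repetition $i$ passes outside $K_i$ is at most $\sigma^L$.

For any $s$ at which the conclusion fails for $\T$, the same event has probability at least $(8\sigma)^L$. Such $s$ thus make up a fraction at most $8^{-L}$. Summing over all models gives at most $\sum_{L\ge1}2^L8^{-L}<1$. \qed
\end{proof}

\section{Computational Complexity}

A subset of $I$ is \emph{$p$-random} if it contains each variable independently with probability $p$. Such a set misses any given member of $V_w$ with probability exactly $\lambda$.

\subsection{Cautiously Monotone Simulators}

Our main result matches the exponent in Proposition \ref{upper}(2).

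\begin{theorem}\label{main}
For every $\varepsilon\in(0,1)$ there is a constant $c$ such that, for all sufficiently large $k$, some strictly positive distribution $\mu$ on at most $ck$ variables has the following properties.
\begin{enumerate}
\item Every negative antecedent has probability at least $2^{-k}$.
\item If $\T$ is a cautiously monotone conditional simulator for $\mu$ on the negative antecedents, with error $\xi\le1-2^{-\varepsilon k/20}$ and cost $Q$, then
\[
|\T|\cdot Q\ge2^{(1-\varepsilon)k}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Lemma \ref{design} with $\tau=\varepsilon/10$, a prime $q\ge2/\tau$, and $a=a_0$. Take the largest $N$ with $\lambda\ge2^{-k}$. Then $\lambda\le2^{1-k}$ and $n=O(k)$. Set
\[
M=\lfloor\lambda^{2\tau-1}\rfloor,\qquad\eta=\lambda,\qquad Z=\lambda^{5\tau-1},\qquad\Lambda=Z/(4n).
\]
Part (1) holds for every $\mu^s$. Note that $Z/M\le2\lambda^{3\tau}$.

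Consider the following test. Independently draw a uniform class $w$, a $p$-random set $B$, and a random tape. Run $G$ on $B\setminus A_w$ and on $B$ with this tape. Pass at $w$ if
\begin{equation}\label{test}
G(B\setminus A_w)=G(B)\in V_w .
\end{equation}
Write $J=B\cap A_w$. Given $w$, this set is independent of the first run.

\smallskip\noindent\emph{Every truncation rarely passes.}
Fix the secrets in a set $K$ and let the others be uniform. Let $H$ be the event that the run on $B$ reads $s_w$. That run is independent of $w$, so $\Pr(H)\le Z/M$.

Condition on $w\notin K$, the tape, $B$, and all secrets except $s_w$. This determines whether $H$ occurs. Passing requires $H$, and it requires the first run to return a member of $V_w$ disjoint from $J$. Its conditional probability is therefore at most $\mathbf{1}_H\,g(J)$, where $g$ is the function of Lemma \ref{spread} for the set $B\setminus A_w$. That lemma applies with $h(u)=(1-p)^u$ and gives $\E\,g(J)^2\le2\lambda^{2-\tau}$. By the Cauchy--Schwarz inequality, the test passes outside $K$ with probability at most
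\[
\sqrt{2\lambda^{3\tau}\cdot2\lambda^{2-\tau}}=2\lambda^{1+\tau}.
\]
Let $s$ be given by Lemma \ref{fix}, and from now on let $\mu=\mu^s$. If $|K|\le Z$, the test passes inside $K$ with probability at most $\lambda Z/M\le2\lambda^{1+\tau}$, because $J$ must miss the first output. Hence for every model with $|\T|\le\Lambda$,
\begin{equation}\label{rare}
\Pr(\text{pass})\le18\lambda^{1+\tau}.
\end{equation}

\smallskip\noindent\emph{A cautiously monotone simulator passes more often.}
Suppose $\T$ is as in part (2) but $|\T|Q<2^{(1-\varepsilon)k}$. For large $k$ this implies $|\T|Q\le\lambda^{8\tau-1}/(4n)=\lambda^{3\tau}\Lambda$. In particular $|\T|\le\Lambda$.

Fix $w$ and let $\alpha=\alpha_{B\setminus A_w}$. Every member of $V_w$ satisfies $\alpha$, and $\mu(V_w)\ge1/(2M)$. By Lemma \ref{design}(c), a member of another class has at least $(1-\tau)N$ variables outside $A_w$, so it satisfies $\alpha$ with probability at most $\lambda^{1-\tau}$. Allowing for the last two terms of (\ref{mixture}),
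\[
\E_B\bigl[1-\mu(V_w\mid\alpha)\bigr]\le2M(\lambda^{1-\tau}+2\lambda)\le6\lambda^\tau .
\]
So $F(B\setminus A_w)\in V_w$ with probability at least $1-\xi-6\lambda^\tau$. Given this, $J$ misses the output with probability $\lambda$. In that case $F(B)=F(B\setminus A_w)$ almost surely, by cautious monotonicity and Lemma \ref{outcomes}. Thus (\ref{test}) holds with $F$ in place of $G$ with probability at least $\lambda(1-\xi-6\lambda^\tau)$.

It remains to account for truncation. Under any negative antecedent, $\T$ exceeds $\Lambda/|\T|$ calls with probability at most $\lambda^{3\tau}$, by Markov's inequality. Truncating the first run loses probability at most $\lambda^{3\tau}\lambda$, since $J$ must still miss its output. Truncating the second loses at most $\lambda^{3\tau}/M$, since $w$ is independent of that run and must be the class of its output. The total loss is at most $3\lambda^{1+\tau}$. Comparing with (\ref{rare}),
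\[
1-\xi\le27\lambda^\tau\le27\cdot2^{-\varepsilon(k-1)/10}.
\]
For large $k$ this contradicts the assumption on $\xi$. \qed
\end{proof}

On these antecedents the rejection sampler has length $O(\log k)$, error $0$ and cost $O(k2^k)$. Without cautious monotonicity, cost $O(k)$ is possible. Some dependence on $|\T|$ in the theorem is unavoidable, because a model whose code lists the whole distribution needs no oracle.

In particular, no single algorithm can be a cautiously monotone simulator for all $\mu$, with a fixed error below $1$, while making $\mathrm{poly}(n)\cdot\mu(\alpha)^{-\kappa}$ expected calls for a constant $\kappa<1$. This covers every method in the oracle model that draws a random ranking of outcomes, explicitly or implicitly, and returns the best outcome satisfying the antecedent, since all such methods validate (\ref{cm}).

\subsection{The Case of Approximate Cautious Monotonicity}

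The proof above combines exponentially many instances of (\ref{cm}), each on an event of exponentially small probability. The probabilistic language of \cite{Ibeling18} suggests a weaker demand, that each instance merely have high probability. Even for instances that add one literal, this rules out polynomial cost.

\begin{theorem}\label{robust}
There is a constant $c>0$ such that, for infinitely many $n$, some strictly positive distribution $\mu$ on $n$ variables has the following property. Let $\T$ be a conditional simulator for $\mu$ on the negative antecedents, with error $1/2$ and cost $Q$. Suppose that
\[
\mathbb{P}_\T\bigl([\alpha](\lnot X_j\land\gamma)\rightarrow[\alpha\land\lnot X_j]\gamma\bigr)\ge1-cn^{-3/4}
\]
for every negative $\alpha$, every $j\in I$, and every propositional $\gamma$ in the $n$ variables. Then $|\T|\cdot Q\ge2^{cn^{1/4}}$.
\end{theorem}
\begin{proof}
We now lengthen the antecedent one literal at a time, keeping its distribution within a constant factor of the $p$-random one so that the failure probabilities add.

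Apply Lemma \ref{design} with $\tau=1/2$ and $q=5$. For a large integer $R$ set
\[
N=\lceil25R^2/p\rceil,\quad a=10^4N,\quad M=\lfloor\lambda^{-2}\rfloor,\quad\eta=\lambda^2,\quad Z=e^{R/20},
\]
and $\Lambda=Z/(4n)$. Let $m=4pN$. Then $m\ge100R^2$, $\lambda\le e^{-25R^2}$ and $n=\Theta(R^4)$.

We will twice use the following estimate. Let $B$ be $p$-random and let $j_1,\dots,j_\ell$ be independent uniform elements of a fixed set $D\subseteq I$. Then for every $B'$,
\begin{equation}\label{density}
\Pr\bigl(B\cup\{j_1,\dots,j_\ell\}=B'\bigr)\le\Bigl(\frac{|B'\cap D|}{p|D|}\Bigr)^{\ell}\Pr(B=B').
\end{equation}
Indeed, all the $j_i$ must lie in $B'\cap D$. Given that they do, $B$ must agree with $B'$ on every other variable, which has probability at most $p^{-\ell}\Pr(B=B')$.

The test is as follows. Draw a $p$-random set $B$ and a random tape. Fail if $G(B)=\bot$, and otherwise let $v=G(B)\in V_w$. Draw $j_1,\dots,j_R$ independently and uniformly from the $4N$ variables of $A_w\setminus v$, and let $J$ be the set of them. Pass at $w$ if $G(B\cup J)=v$ on the same tape and
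\begin{equation}\label{balanced}
|(B\cup J)\cap A_w|\le m(1+2/R).
\end{equation}

\smallskip\noindent\emph{Every truncation rarely passes.}
Fix the secrets in $K$ and let the others be uniform. For each $w\notin K$, consider instead drawing the $j_i$ from all $5N$ variables of $A_w$, independently of everything else. A sequence that avoids $v$ is $(5/4)^R$ times as likely in the test as in this experiment. In this experiment, let $H_w$ be the event that (\ref{balanced}) holds and the run on $B\cup J$ reads $s_w$. Let $g_w$ be the function of Lemma \ref{spread} for $B$ and $w$. Since $H_w$ does not depend on $s_w$,
\[
\Pr(\text{pass outside }K)\le(5/4)^R\sum_{w\notin K}\E\bigl[\mathbf{1}_{H_w}\,g_w(J)\bigr].
\]
Apply (\ref{density}) with $D=A_w$. For sets satisfying (\ref{balanced}), its factor is at most $e^2(4/5)^R$. Each run reads at most $Z$ secrets, so
\[
\sum_{w\notin K}\Pr(H_w)\le e^2(4/5)^RZ .
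\]
Lemma \ref{spread} applies with $h(u)=(1-u/(5N))^R$. As $g_w$ vanishes unless the run on $B$ reads $s_w$,
\[
\sum_{w\notin K}\E\,g_w(J)^2\le Z\bigl((7/10)^R+\lambda^4\bigr)\le2Z(7/10)^R .
\]
By Cauchy--Schwarz, the test passes outside $K$ with probability at most $\sigma=4Z(7/8)^{R/2}$. This tends to $0$ as $R$ grows. Let $s$ be given by Lemma \ref{fix}, and let $\mu=\mu^s$.

\smallskip\noindent\emph{A conditional sample is usually good.}
Fix any set $K$ of at most $Z$ classes. Call an outcome \emph{good} for $B$ if it lies in some $V_w$ with $w\notin K$ and $|B\cap A_w|\le m(1+1/R)$. We claim that, for $p$-random $B$, a sample from $\mu(\cdot\mid\alpha_B)$ is good with probability at least $0.9$.

Let $Y=M^{-1}\sum_w\mu_w(\alpha_B)$, so that $\E Y=\lambda$. Two outcomes from distinct classes $w,w'$ both miss $B$ with probability at most $\lambda^22^{o(w,w')}$. By Lemma \ref{design}(c), for large $R$,
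\[
\E Y^2\le\lambda^2(2e^{0.0025}-1)+\lambda/M\le1.01\lambda^2 .
\]
By Chebyshev's inequality, except with probability $0.04$ we have $Y\ge\lambda/2$ and hence $\mu(\alpha_B)\ge\lambda/3$.

Given that $B$ misses a fixed $v\in V_w$, the number $|B\cap A_w|$ is binomial with mean $m$. It exceeds $m(1+1/R)$ with probability at most $R^2/m\le0.01$. So the expected mass of the outcomes that satisfy $\alpha_B$ and are not good is at most
\[
2\eta+\lambda(Z/M+0.01)\le0.02\lambda .
\]
The sample therefore fails to be good with probability at most $0.04+0.06$, as claimed.

\smallskip\noindent\emph{An approximately monotone simulator passes often.}
Let $\T$ satisfy the hypotheses and put $\theta=cn^{-3/4}$. Since $aR=\Theta(n^{3/4})$, we can choose $c$ so that $\theta\le1/(80aR)$. Suppose for contradiction that $|\T|Q\le\Lambda/100$.

Carry out the test with $F$ in place of $G$, and write $B_\ell=B\cup\{j_1,\dots,j_\ell\}$. Say that it is \emph{alive} at step $\ell$ if $F(B)$ is good for $B$ and $F(B_0)=\dots=F(B_\ell)$. By the claim and the error bound, it is alive at step $0$ with probability at least $0.4$. While it is alive,
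\[
|B_\ell\cap A_w|\le m(1+1/R)+R\le m(1+2/R).
\]
Fix the tape and a set $B'$. If the test is alive at step $\ell$ with $B_\ell=B'$, then $v=F(B')$. So $v$, $w$ and $D=A_w\setminus v$ are determined by $B'$. Since $p|D|=m$, estimate (\ref{density}) gives
\begin{equation}\label{alive}
\Pr(\text{alive at }\ell\text{ and }B_\ell=B'\mid\rr)\le e^2\Pr(B=B').
\end{equation}
By (\ref{alive}) and Lemma \ref{outcomes}, the probability of being alive at step $\ell$ but not at step $\ell+1$ is at most
\[
\frac{e^2}{4N}\sum_{j\in I}\Pr\bigl(j\notin F(B)\text{ and }F(B\cup\{j\})\ne F(B)\bigr)\le e^2a\theta .
\]
Over $R$ steps these losses total at most $0.1$.

Under each negative antecedent, $\T$ exceeds its allowance of calls with probability at most $0.01$. By (\ref{alive}), truncating the runs on $B_0$ and $B_R$ loses at most $0.01(1+e^2)<0.1$ more. So the actual test passes outside $K$ with probability at least $0.2$. This holds for every $K$ of size at most $Z$, and contradicts the choice of $s$ once $8\sigma<0.2$.

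Hence $|\T|Q>e^{R/20}/(400n)$. This is at least $2^{cn^{1/4}}$ if $c$ is small enough and $R$ is large. \qed
\end{proof}

\section{Conclusion and Future Work}

Cautious monotonicity and the equality of probabilities of conditionals with conditional probabilities are logically compatible in simulation models. We have shown that, with an inference oracle and in the worst case, a short program can have both only at essentially the cost of rejection sampling. A general-purpose conditional simulator that is efficient in this model must therefore violate the principle. This gives a computational reason to study the weak logics of \cite{II18,Ibeling18}.

Our bounds concern oracle calls, and the hard distributions have exponentially long descriptions. Some such restriction is to be expected. For a distribution given by a small sampling circuit, one can rank the seeds by an approximately min-wise independent hash function \cite{Indyk}, and use an $\mathsf{NP}$ oracle to find the best seed whose output satisfies the antecedent. The result is cautiously monotone and has small error. A superpolynomial time bound in that setting would thus separate $\mathsf{P}$ from $\mathsf{NP}$. We do not know whether familiar tractable families, such as hidden Markov models or mixtures of two product distributions, have polynomial-time cautiously monotone simulators.

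Two further questions remain in the oracle model. Theorem \ref{robust} tolerates an inverse-polynomial failure probability for each instance of (\ref{cm}), and we do not know whether a small constant failure probability can be achieved with polynomially many calls. Also, our oracle evaluates conjunctions of literals. An oracle that accepts soft evidence, in the form of arbitrary weights on literals, can involve every secret in one call, and a lower bound for it would need a different construction.

\begin{thebibliography}{99}

\bibitem{Broder}
Broder, A.Z., Charikar, M., Frieze, A.M., Mitzenmacher, M.: Min-wise independent permutations. J. Comput. Syst. Sci. \textbf{60}(3), 630--659 (2000)

\bibitem{Bun}
Bun, M., Gaboardi, M., Hopkins, M., Impagliazzo, R., Lei, R., Pitassi, T., Sivakumar, S., Sorrell, J.: Stability is stable: connections between replicability, privacy, and adaptive generalization. In: Proc. STOC (2023)

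\bibitem{CGLQ}
Chung, K.M., Guo, S., Liu, Q., Qian, L.: Tight quantum time-space tradeoffs for function inversion. In: Proc. FOCS (2020)

\bibitem{vF76}
van Fraassen, B.C.: Probabilities of conditionals. In: Foundations of Probability Theory, Statistical Inference, and Statistical Theories of Science, vol.~I. Reidel (1976)

\bibitem{FRT}
Freer, C.E., Roy, D.M., Tenenbaum, J.B.: Towards common-sense reasoning via conditional simulation: legacies of Turing in artificial intelligence. In: Turing's Legacy. Cambridge University Press (2014)

\bibitem{Halpern2000}
Halpern, J.Y.: Axiomatizing causal reasoning. J. Artif. Intell. Res. \textbf{12}, 317--337 (2000)

\bibitem{Holenstein}
Holenstein, T.: Parallel repetition: simplifications and the no-signaling case. In: Proc. STOC (2007)

\bibitem{Ibeling18}
Ibeling, D.: Causal modeling with probabilistic simulation models. In: Proc. 5th Workshop on Probabilistic Logic Programming (2018), arXiv:1807.11139

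\bibitem{II18}
Ibeling, D., Icard, T.: On the conditional logic of simulation models. In: Proc. IJCAI (2018), arXiv:1805.02859

\bibitem{II19}
Ibeling, D., Icard, T.: On open-universe causal reasoning. In: Proc. UAI (2019), arXiv:1907.02170

\bibitem{II20}
Ibeling, D., Icard, T.: Probabilistic reasoning across the causal hierarchy. In: Proc. AAAI (2020), arXiv:2001.02889

\bibitem{AC17}
Icard, T.: From programs to causal models. In: Proc. 21st Amsterdam Colloquium (2017)

\bibitem{Imp11}
Impagliazzo, R.: Relativized separations of worst-case and average-case complexities for NP. In: Proc. CCC (2011)

\bibitem{Indyk}
Indyk, P.: A small approximately min-wise independent family of hash functions. J. Algorithms \textbf{38}(1), 84--90 (2001)

\bibitem{KLM}
Kraus, S., Lehmann, D., Magidor, M.: Nonmonotonic reasoning, preferential models and cumulative logics. Artif. Intell. \textbf{44}, 167--207 (1990)

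\bibitem{Lewis73}
Lewis, D.: Counterfactuals. Harvard University Press (1973)

\bibitem{Lewis76}
Lewis, D.: Probabilities of conditionals and conditional probabilities. Philos. Rev. \textbf{85}(3), 297--315 (1976)

\bibitem{MTM}
Maddison, C.J., Tarlow, D., Minka, T.: A* sampling. In: Proc. NIPS (2014)

\bibitem{MII}
Moss\'e, M., Ibeling, D., Icard, T.: Is causal reasoning harder than probabilistic reasoning? arXiv:2111.13936 (2021)

\bibitem{OS19}
Oberst, M., Sontag, D.: Counterfactual off-policy evaluation with Gumbel-max structural causal models. In: Proc. ICML (2019)

\bibitem{Pearl2009}
Pearl, J.: Causality, 2nd edn. Cambridge University Press (2009)

\bibitem{Stalnaker70}
Stalnaker, R.C.: Probability and conditionals. Philos. Sci. \textbf{37}(1), 64--80 (1970)

\end{thebibliography}
\end{document}
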